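# Which cycles must be forbidden in orientation models for potential-based flows?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Acyclicity of potential-based flows can be modeled by direction variables, binary flow conservation, and dicycle inequalities. We ask which cycles need such inequalities for the integer model to be exact, assuming that every edge receives a direction. Suppose that the network, with one extra node joined to all sources and sinks, is a subdivision of a 3-connected graph. Then the necessary and sufficient cycles are the chordless ones whose deletion leaves a source or sink in every component. For arbitrary networks without dead ends, we characterize when a cycle basis suffices, and we construct such a basis in polynomial time. For maximum degree three, one exists if and only if the network is planar with all sources and sinks on one face. For one source and one sink, the same criterion holds up to maximum degree four. Both degree bounds are sharp. Finally, there are planar networks with one source and one sink that need exponentially many inequalities, of any kind, in the direction variables.

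**KEYWORDS**

acyclic orientations, cycle bases, dicycle inequalities, peripheral cycles, planarity, potential-based flows

## 1 | INTRODUCTION

Gas, water, and direct current move from higher to lower potential. To model this, let $G=(V,E)$ be a simple connected graph whose edges have reference directions, and let $b\in\mathbb{R}^V\setminus\{0\}$ sum to zero. A *$b$-flow* is a vector $x\in\mathbb{R}^E$ with net outflow $b_v$ at each node $v$. It is *potential-based* if some $\pi\in\mathbb{R}^V$ satisfies

$$\beta_e\,\psi_e(x_e)=\pi_u-\pi_v\qquad\text{for all } e=(u,v)\in E, \tag{1}$$

where $\beta_e>0$ and $\psi_e$ is continuous and strictly increasing with $\psi_e(0)=0$. Such a flow never runs around a cycle.

Habeck and Pfetsch [7] express this fact with binary variables $z_e^+,z_e^-$ for the two directions of each edge. Their *binary flow conservation* constraints require flow to leave sources, to enter sinks, and to pass through the other nodes. Their *dicycle inequalities* prevent a cycle from being directed. They test these inequalities both for a cycle basis and for all cycles, and the second variant performs better.

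This comparison suggests a question. Kirchhoff's voltage law holds on all cycles as soon as it holds on a cycle basis. When does the corresponding statement hold for flow *directions*? And if it fails, which cycles are needed?

If edges may be left without a direction, every cycle is needed (Remark 1). We therefore study the encoding $z_e^++z_e^-=1$, which corresponds to the orientations of Becker and Hiller [1, 2] and is discussed in [7, Remark 4]. We call a family of cycles *exact* if its dicycle inequalities and binary flow conservation together force every integer point to be acyclic. Sources and sinks are called *terminals*. Dead ends, which carry no flow, are assumed to be deleted. We obtain the following results.

- A *mesh* is a chordless cycle $C$ such that every component of $G-V(C)$ contains a terminal. Every exact family contains all meshes. If $G$ plus one node adjacent to the terminals is a subdivision of a 3-connected graph, the meshes are also sufficient (Theorem 7).
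- We characterize all networks with an exact cycle basis (Theorem 10). They are assembled by three gluing operations from plane networks with all terminals on the outer face. The characterization is algorithmic, and for small degrees it is a planarity criterion (Corollary 17).
- Planarity alone does not give a small formulation in the direction variables (Proposition 19). Moreover, testing a given family for exactness is coNP-complete in general (Proposition 20).

Section 2 sets up the model. Section 3 treats meshes, and Section 4 treats cycle bases. The negative results follow in Section 5, and Section 6 lists open questions.

### 1.1 | Literature review

Dicycle inequalities come from the acyclic subgraph polytope of Grötschel, Jünger, and Reinelt [6]. Acyclic orientations with prescribed sources and sinks were applied to potential-based flows in [1, 2, 7], and binary flow conservation has since been used for heating networks [15]. Without flow conservation, it is folklore that the chordless cycles are the ones to check. We know of no earlier characterization in its presence.

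The plane case with all terminals on the outer face (Lemma 2) is essentially classical; see de Fraysseix et al. [5]. The local description of plane bipolar orientations also underlies the linear-size integer program of Binucci et al. [3]. Our main contribution is the converse, including its nonplanar exceptions. Riccardi and Lindner [16] study bases of directed cycles in one given digraph, whereas our basis has to serve all orientations at once.

Meshes are a rooted form of the *peripheral* (chordless, nonseparating) cycles of Tutte [18]. We use his idea of maximizing one component outside a cycle. Directed versions of results on cycle spaces were developed by Thomassen [17].

The closest structural results are due to Lemos [11, 12] and Costalonga [4], who work with binary matroids. For a 3-connected graph with $n$ nodes and $m$ edges, Lemos shows that each edge is avoided by at least $m-n$ peripheral cycles. He also shows that equality holds for *all* edges exactly if the graph is planar. Costalonga finds nonplanar graphs in which some edges attain equality, among them the graph behind Example 9(3). He conjectures that in a nonplanar graph these edges have rank at most two, and he reduces his conjecture to a finite computation. Corollary 18 characterizes equality for each single edge and proves the graph case of the conjecture without computation.

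## 2 | ORIENTATION MODELS

The sources are $V_+=\{v:b_v>0\}$, the sinks are $V_-=\{v:b_v<0\}$, and $T=V_+\cup V_-$. The remaining nodes are *inner nodes*.

A component of $G-v$ without terminals is a dead end, since no acyclic $b$-flow enters it. Accordingly, a *network* is a pair $N=(G,T)$ such that $G$ is simple and connected, $|T|\ge2$, and for each node $v$ every component of $G-v$ contains a terminal. If sources and sinks are not specified, we split $T$ arbitrarily into two nonempty sets.

Binary vectors with $z_e^++z_e^-=1$ for all $e$ are orientations of $G$. An orientation is *admissible* if every node outside $V_-$ has a leaving arc and every node outside $V_+$ has an entering arc. This is binary flow conservation, that is, constraints (8) and (9) of [7]. An orientation is *weakly admissible* if every inner node has an entering and a leaving arc.

A cycle of $G$ contributes two dicycle inequalities, one for each sense of traversal. Thus a family $\mathcal C$ of cycles is *exact* if every admissible orientation in which no member of $\mathcal C$ is directed is acyclic. It is *strongly exact* if this holds for all weakly admissible orientations.

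An orientation is *bipolar from $u$ to $v$* if it is acyclic, $u$ is its only node without an entering arc, and $v$ is its only node without a leaving arc. It then contains a directed $u$–$v$-path. In a connected graph with exactly two terminals, every acyclic weakly admissible orientation is bipolar from one terminal to the other. We use the following theorem of Lempel, Even, and Cederbaum [13]: *a 2-connected graph with an edge $uv$ has a bipolar orientation from $u$ to $v$.* Parallel edges are allowed here.

Let $G^+$ arise from $G$ by adding a node $\sigma$ adjacent to the sources, a node $\tau$ adjacent to the sinks, and the edge $\sigma\tau$. This graph is 2-connected, so $G$ has an acyclic admissible orientation $O$.

It follows that the model excludes no potential-based flow $x$. Orient the edges along $x$, and as in $O$ where $x$ vanishes. The result is admissible. By (1), a directed cycle would have constant potential and would therefore be directed in $O$, which is impossible.

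**Remark 1.** With the encoding $z_e^++z_e^-\le1$ implemented in [7], no cycle $C$ can be omitted. Take a spanning tree containing all but one edge of $C$. To the $b$-flow on this tree, add a large circulation around $C$. The signs of the sum satisfy binary flow conservation, and $C$ is the only cycle in its support.

For a graph $H$, let $\mathcal Z(H)$ be its space of real circulations, and let $\mu(H)=\dim\mathcal Z(H)$. We identify a cycle, up to sign, with its signed incidence vector. A *cycle basis* is a basis of $\mathcal Z(H)$ consisting of cycles.

A *disc network* is a network that has a plane drawing with all terminals on the outer face.

**Lemma 2.** *In such a drawing, the cycles that bound a bounded face form a strongly exact family with at most $\mu(G)$ members.*

*Proof.* There are $\mu(G)$ bounded faces. Consider a weakly admissible orientation with a directed cycle, and choose such a cycle $C$ enclosing a minimal region.

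Suppose an edge lies inside $C$. All nodes strictly inside $C$ are inner nodes, so we can extend this edge forward and backward until we reach $C$ or repeat a node. This gives a directed cycle, or a directed path between two nodes of $C$ that a part of $C$ closes to a directed cycle. In both cases the new cycle encloses a smaller region. Hence $C$ bounds a face. ∎

## 3 | MESHES

### 3.1 | A necessary condition

Call $B\subseteq V$ *anchored* if every component of $G[B]$ contains a terminal. The empty set is anchored. Call a family $\mathcal C$ of cycles *hereditary* if, for every anchored $B$, the members of $\mathcal C$ in $G-B$ span $\mathcal Z(G-B)$.

**Lemma 3.** *Every exact family is hereditary.*

*Proof.* Suppose the condition fails for $B$. Then $G-B$ has a component $H$ with a nonzero circulation $x\in\mathcal Z(H)$ that is orthogonal to all members of $\mathcal C$ in $H$.

The graph $G^+-V(H)$ is connected, because $B$ is anchored and every other component of $G-B$ has a neighbor in $B$. Hence the contraction $G^+/H$ is 2-connected. Give it a bipolar orientation from $\sigma$ to $\tau$. This orients all edges of $G^+$ outside $H$.

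Let $S_+$ be the set of nodes of $H$ entered by one of these arcs, and let $S_-$ be the set of those left by one. Both sets are nonempty. For $v\in V(H)$, every component of $H-v$ meets $S_+\cup S_-$, since $G^+-v$ is connected. So $H$ becomes 2-connected if we add adjacent nodes $\sigma'$ and $\tau'$, joined to $S_+$ and $S_-$, respectively. Orient $H$ by a bipolar orientation of this graph from $\sigma'$ to $\tau'$.

Now each node of $G$ has an entering and a leaving arc in $G^+$. This remains true when we reorient the support of $x$ along $x$. The resulting orientation of $G$ is therefore admissible, and it has a directed cycle in the support of $x$.

Suppose that some $C\in\mathcal C$ is directed. Since $G^+/H$ is acyclic, $C$ lies in $H$. Since $C$ is orthogonal to $x$ and never opposes $x$, it uses no edge of the support of $x$. Thus $C$ was already directed in the acyclic orientation of $H$, which is impossible. So $\mathcal C$ is not exact. ∎

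**Corollary 4.** *A hereditary family, and hence an exact family, contains all meshes and has at least $\mu(G)$ members. If it has exactly $\mu(G)$ members, it is a cycle basis.*

*Proof.* For a mesh $C$, the set $B=V\setminus V(C)$ is anchored and $G-B=C$. For the other claims, take $B=\emptyset$. ∎

**Remark 5.** Uncapacitated flow variables do not weaken this condition, because the orientation in the proof of Lemma 3 can be chosen to carry a $b$-flow.

Let $O$ be the orientation before the support of $x$ is reoriented. Take an electrical $b$-flow on $G/H$, and complete it to a $b$-flow $f$ on $G$ by an electrical flow inside $H$. For large $M$, orient the edges along $f+Mx$, and as in $O$ where this flow vanishes. The result is admissible and contains a directed cycle.

Every directed cycle has constant potential in $G/H$, so it follows $O$ outside $H$ and hence lies in $H$. A directed member of $\mathcal C$ would also avoid the support of $x$. It would then have constant potential in $H$ and be directed in $O$, which is impossible.

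**Example 6.** Take the grid with $4\times4$ nodes and terminals at two opposite corners. Its nine squares are meshes, so by Lemma 2 they form the only exact cycle basis. The central square shares each of its edges with another square. Hence no basis induced by a spanning tree, the type used in [7], is exact.

### 3.2 | Sufficiency of meshes

Let $\hat G$ be $G$ together with a new node $\rho$ adjacent to all terminals. Call $N$ *reduced* if $\hat G$ is a subdivision of a simple 3-connected graph. For example, $N$ is reduced if $G$ is 3-connected and $T$ is not just the two ends of an edge.

**Theorem 7.** *In a reduced network, a family of cycles is exact if and only if it contains all meshes. In this case it is strongly exact.*

*Proof.* By Corollary 4, it suffices to find a directed mesh in each weakly admissible orientation that has a directed cycle.

Choose a directed cycle $C$ such that the node set $B$ of the component of $\hat G-V(C)$ containing $\rho$ is maximal. Let $A=\{a_1,\dots,a_k\}$ be the set of nodes of $C$ with a neighbor in $B$, indexed cyclically along $C$. Since $\hat G$ is 2-connected, $k\ge2$.

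Put $H=\hat G-B$. By maximality, every directed cycle in $H$ contains all of $A$. In particular, $H-A$ is acyclic. The nodes of $H-A$ are inner nodes, and all their neighbors lie in $H$.

Call a directed walk of positive length in $H$ a *link* if its ends lie in $A$ and its interior nodes do not. Every arc of $H$ extends to a link. A link from $a_i$ to $a_j$, followed by the part of $C$ from $a_j$ to $a_i$ (trivial if $i=j$), is a closed directed walk in $H$. This walk must contain all of $A$, so $j=i+1$.

If two links share an interior node, the beginning of one can be continued with the end of the other. Hence they start at the same node of $A$. Let $H_i$ be the union of the links starting at $a_i$. Then $H_i$ shares only $a_i$ and $a_{i+1}$ with the subgraph $R_i$ formed by the other edges of $\hat G$.

The graph $R_i$ contains a cycle, namely the part of $C$ from $a_{i+1}$ to $a_{i+2}$ closed through $B$. Suppose that $H_i$ also contains a cycle, directed or not. Every cycle of $\hat G$ has at least three nodes of degree at least three. So $\{a_i,a_{i+1}\}$ separates two such nodes, which is impossible in a subdivision of a 3-connected graph.

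Thus each $H_i$ is the part of $C$ from $a_i$ to $a_{i+1}$, and $H=C$. This means that $C$ is chordless and $\hat G-V(C)$ is connected, so $C$ is a mesh. ∎

**Corollary 8.** *Consider a reduced network without potential bounds. A $b$-flow without zero entries is potential-based for some positive resistances if and only if it does not run around a mesh.*

*Proof.* Necessity is clear. Conversely, the flow is acyclic by Theorem 7. Choose potentials that decrease strictly along it, and solve (1) for $\beta$, as in [7, Lemma 5]. ∎

## 4 | EXACT CYCLE BASES

From now on, networks need not be reduced.

### 4.1 | Splitting a network

The *trace* of a node set $S$ on a node set $X$ consists of those $v\in X$ that can be reached from $S$ by a path meeting $X$ only in $v$. In particular, it contains $S\cap X$.

We split a network into *parts* in three ways. The terminals of a part are always the trace of $T$ on its node set. Adding an edge that is already present has no effect.

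- **(S1)** If $G$ has a cut node, the parts are the blocks of $G$.
- **(S2)** If $G$ is 2-connected and $G-\{u,v\}$ has components $X_1,\dots,X_c$ with $c\ge2$, the parts are $G_i=G[X_i\cup\{u,v\}]+uv$.
- **(S3)** If $G$ is 3-connected, $T=\{s,t\}$, the node $w$ is adjacent to both $s$ and $t$, and $G-\{s,t,w\}$ has components $X_1,\dots,X_c$ with $c\ge2$, the parts are $G_i=G[X_i\cup\{s,t,w\}]+st$.

A split of type (S2) is *obstructed* if $c\ge3$, $uv\notin E$, and every $X_i$ contains a terminal.

Each part is a network with fewer nodes. In (S1), the cut nodes lying in a block are terminals of that block, and a block with only one cut node contains a further terminal. In (S2), the parts are 2-connected and have at least two terminals by Menger's theorem. In (S3), they are 3-connected and have the terminals $s$ and $t$. A network that admits no split is an *atom*. Its graph is an edge, a triangle, or 3-connected.

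The *sides* $H_1,\dots,H_r$ of a split of type (S2) are the graphs $G_i-uv$, together with the edge $uv$ if it belongs to $G$. Counting nodes and edges gives

$$\mu(G)=\sum_{i=1}^r\mu(H_i)+r-1. \tag{2}$$

A side is *plain* if it contains no node of $T\setminus\{u,v\}$. So the split is unobstructed exactly if $r=2$ or some side is plain.

**Example 9.**

1. Take $K_{2,3}$ with the three nodes of degree two as terminals. The split at the other two nodes $u,v$ is obstructed. There are three meshes, while $\mu=2$.
2. Add the edge $uv$ to this network. The split is now unobstructed, and its parts are triangles. This is not a disc network, since $\hat G$ contains $K_{3,3}$.
3. Take $K_{3,3}$ with one color class $\{s,t,w\}$, add the edges $sw$ and $tw$, and let $T=\{s,t\}$. This nonplanar network splits by (S3) into three copies of $K_4$, each a disc network.

By the next theorem, the last two examples have exact cycle bases.

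**Theorem 10.** *Split a network $N$ and the resulting parts, in any order, until only atoms remain. The following statements are equivalent.*

- *(a) $N$ has an exact cycle basis.*
- *(b) $N$ has a hereditary cycle basis.*
- *(c) None of the splits is obstructed, and all the atoms are disc networks.*
- *(d) $N$ has a strongly exact cycle basis.*

*In polynomial time, one can find a strongly exact cycle basis or determine that no exact cycle basis exists.*

In particular, the answer depends on $b$ only through its support. The proof occupies the next two subsections. Both use the fact that a hereditary basis has exactly $\mu(G-B)$ members in $G-B$ for each anchored $B$, and its following consequence.

**Lemma 11.** *Let $\mathcal C$ be a hereditary cycle basis and $uv\in E$. Let $B\subseteq V\setminus\{u,v\}$ be such that $B$, $B\cup\{u\}$, and $B\cup\{v\}$ are anchored and $G'=G-B$ is 2-connected. Then the number of members of $\mathcal C$ in $G'$ that contain both $u$ and $v$ equals the number $c$ of components of $G'-\{u,v\}$.*

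*Proof.* The set $B\cup\{u,v\}$ is anchored as well. Let $d$ be the degree of $u$ in $G'$. By inclusion–exclusion, the number in question is

$$\big(\mu(G')-\mu(G'-u)\big)-\big(\mu(G'-v)-\mu(G'-\{u,v\})\big)=(d-1)-(d-1-c)=c.\qquad∎$$

### 4.2 | Networks with a hereditary basis

**Lemma 12.** *If $N$ has a hereditary cycle basis $\mathcal C$, then no split of $N$ is obstructed, and every part of a split has a hereditary cycle basis.*

*Proof.* Suppose a split is obstructed. Then $r=c\ge3$, and every union of components $X_i$ is anchored. Hence $H_i$ contains $\mu(H_i)$ members of $\mathcal C$, and $H_i\cup H_j$ contains $\mu(H_i)+\mu(H_j)+1$ members for $i\ne j$. Therefore $|\mathcal C|\ge\sum_i\mu(H_i)+\binom r2$, contradicting (2).

For (S1), take the members of $\mathcal C$ that lie in a given block. An anchored set $B'$ of the block extends, by paths from $T$, to an anchored set $B$ of $N$ that meets the block exactly in $B'$. Each cycle lies in a single block, so the spanning property for $B$ implies the one for $B'$.

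For (S2) and (S3), fix a part $G_i$ and put $Y=V\setminus V(G_i)$. In (S3), write $u=s$ and $v=t$. We claim that for every anchored set $B'$ of the part that meets $\{u,v\}$,

$$B'\cup Y\text{ is anchored in }N,\quad\text{and}\quad G-(B'\cup Y)=G_i-B'. \tag{3}$$

Indeed, each component of $G[Y]$ is adjacent to both $u$ and $v$. So the component of $G_i[B']$ that meets $\{u,v\}$ forms, together with $Y$, a connected set in $G$. This set contains a terminal of the part, which belongs to $T$ or is reached from a node of $T\cap Y$. Every other component of $G_i[B']$ contains a terminal of the part different from $u$ and $v$, and such a terminal belongs to $T$. This proves (3).

Suppose $X_i\cap T=\emptyset$, which always holds in (S3). Then the terminals of the part are $u$ and $v$, so (3) applies to all its nonempty anchored sets. Extend the members of $\mathcal C$ that lie in $G_i$ to a cycle basis of $G_i$. By (3), this basis is hereditary.

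Now suppose $X_i\cap T\ne\emptyset$, and let $R=G-X_i$. Since $X_i$ is anchored, the members of $\mathcal C$ in $R$ span $\mathcal Z(R)$. Define $\varphi:\mathcal Z(G)\to\mathcal Z(G_i)$ by keeping the values on $G_i-uv$ and giving $uv$ the value that restores conservation. This map is onto and has kernel $\mathcal Z(R)$. It sends each cycle not contained in $R$ to a cycle. So the images of the members of $\mathcal C$ not contained in $R$ form a cycle basis of $G_i$.

Let $B'$ be anchored in the part. If it meets $\{u,v\}$, the spanning property follows from (3). Otherwise $B'$ is anchored in $N$, and the property follows because $\varphi$ maps $\mathcal Z(G-B')$ onto $\mathcal Z(G_i-B')$. ∎

To analyze atoms, consider a subgraph $K$ of $G$ that is a subdivision of $K_{3,3}$. Its six nodes of degree three are its *branch nodes*, and the nine subdivided edges are its *branches*. A *$K$-bridge* is an edge outside $K$ with both ends in $K$, or a component of $G-V(K)$ together with its edges to $K$. Its nodes in $K$ are its *attachments*. It is *local* if all attachments lie on one branch.

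We need three known facts about a 3-connected graph.

- If it is planar, its face boundaries are peripheral cycles [18].
- If it is nonplanar and not $K_5$, it contains a subdivision of $K_{3,3}$ [8].
- If it contains a subdivision of $K_{3,3}$, it contains one with the same branch nodes and no local bridge [9].

**Proposition 13.** *Let $G$ be 3-connected, let $N$ have a hereditary cycle basis $\mathcal C$, and let $K\subseteq G$ be a subdivision of $K_{3,3}$ without local bridges. Then $T$ consists of two branch nodes $s,t$ in the same color class. The third node $w$ of this class is adjacent to both, and $G-\{s,t,w\}$ has at least three components.*

*Proof.* Let the color classes be $\{p_1,p_2,p_3\}$ and $\{q_1,q_2,q_3\}$. Let $Z_{ij}$ be the cycle of $K$ that avoids $p_i$ and $q_j$, and arrange these cycles in a $3\times3$ array.

Say that $C\in\mathcal C$ *occurs* in a cycle $Z$ if it has a nonzero coefficient in the expansion of $Z$ in the basis $\mathcal C$. Let $U$ and $W_C$ be the traces of $T$ and $V(C)$, respectively, on $V(K)$. We start with three observations.

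(i) *If $C$ occurs in $Z_{ij}$, it occurs in another cycle of row $i$ and in another cycle of column $j$.* With suitable signs, the three cycles in a row or column sum to zero.

(ii) *If $C$ occurs in $Z_{ij}$, then $Z_{ij}$ contains $U$ or $W_C$.* Suppose it contains neither. Since $K-V(Z_{ij})$ is connected, some connected set $B$ avoids $Z_{ij}$ and meets both $T$ and $C$. This set is anchored. So the expansion of $Z_{ij}$ uses only cycles in $G-B$, and $C$ is not one of them.

(iii) *Every edge of $C$ is an edge of $K$ with both ends in $W_C$, or lies in a $K$-bridge with all attachments in $W_C$.* This follows from the definition of the trace. As there are no local bridges, it implies that $W_C$ is not contained in a branch.

*Locating the terminals.* Suppose that, for some $i$ and $j$, no cycle in row $i$ or column $j$ contains $U$. Choose $C$ occurring in $Z_{ij}$. By (i) and (ii), $W_C$ lies in $Z_{ij}\cap Z_{ij'}\cap Z_{i'j}$ for some $i'\ne i$ and $j'\ne j$. This intersection is a single branch, contradicting (iii). So there is no such pair $(i,j)$.

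Each node of $K$ outside $\{q_1,q_2,q_3\}$ is avoided by a whole row. Each node outside $\{p_1,p_2,p_3\}$ is avoided by a whole column. Hence $U$ is contained in one color class. It is not the entire class, because no $Z_{ij}$ contains an entire class. Thus $|U|\le2$.

A terminal outside $K$ would be separated from the rest of $K$ by $U$. By 3-connectivity there is none, so $T=U$. We may assume $s=p_1$, $t=p_2$, and $w=p_3$.

*Finding the edges at $w$.* Let $L_j$ be the $t$–$w$-path formed by the branches from $q_j$ to $t$ and to $w$. Let $F_j$ be the union of $L_j$ and all $K$-bridges whose attachments lie on $L_j$. By 3-connectivity, the only possible bridge with all attachments in $\{t,w\}$ is an edge $tw$. Thus $F_1,F_2,F_3$ are edge-disjoint apart from this possible edge. None of them contains $s$.

The cycles in row 1 are the cycles $L_j\cup L_k$, and they avoid $s$. If $C$ occurs in one of them, then by (i) and (ii) the set $W_C$ lies in two of them, and hence in some $L_h$. By (iii), $C\subseteq F_h$.

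Let $\ell_j$ be the unit flow from $t$ to $w$ along $L_j$. For $k\ne j$, we can therefore write

$$\ell_j-\ell_k=f_1+f_2+f_3,$$

where $f_h$ is a linear combination of members of $\mathcal C$ in $F_h$. Then $f_j$ agrees with $\ell_j$ on every edge other than $tw$. But $f_j$ is a circulation and $\ell_j$ is not. So the edge $tw$ exists, and some member of $\mathcal C$ in $F_j$ contains it.

Doing this for $j=1,2,3$ gives three distinct members of $\mathcal C$ that contain $tw$ and avoid $s$. By symmetry, $sw$ is also an edge, so $\{s,w\}$ is anchored. Lemma 11, applied to $B=\{s\}$ and the edge $tw$, shows that $G-\{s,t,w\}$ has at least three components. ∎

**Corollary 14.** *An atom with a hereditary cycle basis is a disc network.*

*Proof.* This is clear for an edge or a triangle, so let $G$ be 3-connected. If $G$ is planar and no face contains $T$, then all $\mu(G)+1$ face boundaries are meshes, contradicting Corollary 4. If $G=K_5$, at least seven triangles do not contain $T$. They are meshes, while $\mu(G)=6$. In every other nonplanar case, Proposition 13 provides a split of type (S3), so $N$ is not an atom. ∎

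### 4.3 | Constructing an exact basis

The following lemma provides a single path that reports the direction in which a subnetwork is traversed.

**Lemma 15.** *Let $G$ be 2-connected, and let $\mathcal C$ be a strongly exact cycle basis. Let $uv$ be an edge with $u,v\in T$ such that $G-\{u,v\}$ is connected. Then exactly one $C\in\mathcal C$ contains $uv$.*

*Put $P=C-uv$ and $\mathcal C'=\mathcal C\setminus\{C\}$. Consider a weakly admissible orientation of $G-uv$ in which no member of $\mathcal C'$ is directed. This orientation is acyclic. If it contains a directed path between $u$ and $v$, then $P$ is directed in the same sense.*

*Proof.* Some member of the basis contains $uv$. By Lemma 3 and Lemma 11 with $B=\emptyset$, only one does.

We can orient $uv$ so that $C$ is not directed. Strong exactness then gives acyclicity. If there is a directed path between $u$ and $v$, orient $uv$ so as to close it to a directed cycle instead. Now some member of $\mathcal C$ is directed, and it can only be $C$. ∎

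**Lemma 16.** *If all parts of an unobstructed split of $N$ have strongly exact cycle bases, then so does $N$.*

*Proof.* By Corollary 4, it suffices to give a strongly exact family with $\mu(G)$ members. In each case we describe the family and then consider a weakly admissible orientation in which no member is directed.

*(S1).* Take the union of the bases of the blocks. Cut nodes are terminals of their blocks, so the orientation is weakly admissible on each block. Hence it is acyclic.

*(S2).* If $u$ and $v$ are terminals of the part belonging to the side $H_i$, let $P_i$ and $\mathcal C'_i$ be given by Lemma 15. If $H_i$ is the edge $uv$, put $P_i=uv$ and $\mathcal C'_i=\emptyset$. In both cases $|\mathcal C_i'|=\mu(H_i)$, and $H_i$ is acyclic whenever no member of $\mathcal C'_i$ is directed. If $H_i$ is plain, it is then bipolar between $u$ and $v$, and $P_i$ is directed accordingly.

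First suppose that the number of components $X_i$ containing a terminal is not one. Then $u$ and $v$ are terminals of every part. Number the sides so that $H_1$ is plain if $r\ge3$. Take all families $\mathcal C'_i$ and the cycles $P_1\cup P_i$ for $2\le i\le r$. By (2), these are $\mu(G)$ cycles.

Every side is acyclic, so a directed cycle would traverse two sides $H_i$ and $H_j$ in opposite senses. Then $P_i$ and $P_j$ are directed in opposite senses. The path $P_1$ is also directed, because $r=2$ or $H_1$ is plain. It forms a directed member of the family with $P_i$ or $P_j$, a contradiction.

Now suppose that exactly one component contains terminals. Number the sides so that it belongs to $H_r$. The part $H_r+uv$ has terminal set $T$. All other sides are plain, and their parts have the terminals $u$ and $v$. Take

- the families $\mathcal C'_i$ for $i<r$,
- the cycles $P_1\cup P_i$ for $1<i<r$, and
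- the basis of $H_r+uv$, with the edge $uv$ replaced by $P_1$.

Again these are $\mu(G)$ cycles. The sides $H_1,\dots,H_{r-1}$ are bipolar in a common sense, say from $u$ to $v$. Replace them by the arc $(u,v)$. This gives a weakly admissible orientation of $H_r+uv$ with no directed basis cycle. It is acyclic, and therefore so is the orientation of $G$.

*(S3).* Apply Lemma 15 to the edge $st$ in each part. Take the union of the resulting families $\mathcal C'_i$, and add the triangle $stw$ if $st\in E$. The graphs $G_i-st$ overlap exactly in the path $s,w,t$, so these are $\mu(G)$ cycles.

The node $w$ has an entering and a leaving arc in $G$, and the edge $sw$ lies in every part. So the orientation is weakly admissible on at least one graph $G_i-st$. There it is bipolar, say from $s$ to $t$, and hence the path $s,w,t$ is directed.

Consequently the orientation is weakly admissible on every $G_i-st$, and it is bipolar from $s$ to $t$ on each of them. If $st\in E$, the triangle forces the arc $(s,t)$. A directed cycle must therefore avoid $s$ and $t$. It then lies in a single graph $G_i-st$, which is impossible. ∎

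*Proof of Theorem 10.* Lemma 3 gives (a) ⇒ (b). Lemma 12 and Corollary 14 give (b) ⇒ (c). Lemma 2, Corollary 4, and Lemma 16 give (c) ⇒ (d). The implication (d) ⇒ (a) is immediate.

For the running time, note that the three types of splits occur in the order (S1), (S2), (S3), and that (S1) is used at most once. A split of type (S2) preserves the sum of the positive numbers $|V(G_i)|-2$ over the current parts. A split of type (S3) does the same for $|V(G_i)|-3$. So there are $O(|V|)$ splits, and each can be found by enumeration. An atom is a disc network exactly if its graph $\hat G$ is planar. Finally, the constructions in Lemmas 2 and 16 take polynomial time. ∎

### 4.4 | Planarity criteria

**Corollary 17.** *Suppose that one of the following holds:*

1. *$G$ has maximum degree at most three;*
2. *$G$ has maximum degree at most four and $|T|=2$;*
3. *$G$ is 3-connected and $|T|\ge3$.*

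*Then $N$ has an exact cycle basis if and only if it is a disc network.*

*Proof.* By Lemma 2 and Corollary 4, disc networks have exact cycle bases. Conversely, assume statement (c) of Theorem 10. In case 3, $N$ is itself an atom, and we are done.

In cases 1 and 2, note that splitting does not increase degrees. A split of type (S3) with at least three components needs $\deg w\ge5$, so every such split has two components.

Next we show that at most two components of a split of type (S2) contain terminals. In case 1, three such components would require a fourth, plain side, and hence $\deg u\ge4$. In case 2, the terminals are covered by two cliques. This property passes to all parts, because the trace of a clique on a part is a clique of that part. A clique meets at most one component.

It remains to see that such splits can be undone within the class of disc networks.

For (S1), glue the drawings at the cut nodes, which lie on their outer faces.

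For (S2), consider a part in which $u$ and $v$ are terminals. The edge $uv$ lies on its outer cycle, since deleting the ends of a chord would disconnect the part. So the side can be drawn in a disc, with its terminals on one of the two boundary arcs between $u$ and $v$. If exactly one side is not plain, draw its part and replace $uv$ by the plain sides. Otherwise, draw all sides next to each other, with the sides that are not plain outermost and their terminals facing outward.

For (S3), the triangle $stw$ is nonseparating in both parts and hence bounds a face of each. Gluing along it shows that $G+st$ is planar, so $N$ is a disc network. ∎

Examples 9(2) and 9(3) show that both degree bounds are sharp. We next return to the problem of Lemos and Costalonga.

**Corollary 18.** *Let $H$ be a 3-connected graph with $n$ nodes and $m$ edges. An edge $e$ is avoided by exactly $m-n$ peripheral cycles if and only if repeatedly splitting $H$ along separating triangles through $e$ leaves only planar graphs. If $H$ is nonplanar, all such edges lie in one triangle.*

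*Proof.* Let $e=st$. The network $(H-e,\{s,t\})$ is reduced, and its meshes are the peripheral cycles of $H$ that avoid $e$. By Theorems 7 and 10, their number equals $\mu(H-e)=m-n$ exactly if this network has a hereditary basis.

This holds exactly if $(H,\{s,t\})$ has one. Indeed, the two networks have the same anchored sets, and deleting a nonempty anchored set removes $e$. Only splits of type (S3) apply to $(H,\{s,t\})$. An atom containing $e$ is a disc network exactly if it is planar. Theorem 10 now gives the first claim.

Let $H$ be nonplanar, and let $e$ attain equality. By Corollary 14, $H\ne K_5$. Proposition 13 yields a triangle $stw$ whose deletion leaves at least three components. By Menger's theorem, $H$ contains a subdivision of $K_{3,3}$ with one color class $\{s,t,w\}$ and the other three branch nodes in different components. We may choose it without local bridges.

By Proposition 13, every edge attaining equality joins two nodes of one color class. The nodes of the second class are pairwise nonadjacent, so the edge lies in the triangle $stw$. ∎

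## 5 | LOWER BOUNDS AND COMPLEXITY

A disc network needs only $2\mu(G)$ dicycle inequalities. If the terminals of a planar network lie on different faces, even arbitrary inequalities may not give a small formulation. The proof uses a hiding set in the sense of Kaibel and Weltge [10].

**Proposition 19.** *For each $k\ge3$, there is a planar network with $3k+2$ nodes, one source, and one sink that has the following property. Every system of linear inequalities in $(z^+,z^-)$ that, among the admissible orientations, is satisfied by exactly the acyclic ones has at least $2^{k-1}$ inequalities.*

*Proof.* Take a ring of quadrilaterals $c_i,p_i,c_{i+1},q_i$, with indices modulo $k$. Join the source $s$ to all $p_i$ inside the ring, and join the sink $t$ to all $q_i$ outside it. Fix the arcs

$$(s,p_i),\quad(p_i,c_{i+1}),\quad(c_i,q_i),\quad(q_i,t).$$

Every completion to an orientation is admissible. Let $\xi_i,\eta_i\in\{0,1\}$ indicate the arcs $(c_i,p_i)$ and $(q_i,c_{i+1})$, respectively. A directed cycle has to run forward around the ring. So a completion is acyclic exactly if $\xi_i=\eta_i=0$ for some $i$.

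Consider the $2^{k-1}$ completions with $\eta=\mathbf 1-\xi$ and $\sum_i\xi_i$ even. None is acyclic, so each violates an inequality. Any two of them differ in at least two positions $i$ and $j$. Change the pairs in these positions to $(0,0),(1,1)$ in the first completion and to $(1,1),(0,0)$ in the second. This yields two acyclic completions with the same sum as the original two. Hence the original two cannot violate the same inequality. ∎

For networks that are not reduced, it is hard even to recognize exact families.

**Proposition 20.** *Deciding whether a given family of cycles is exact is coNP-complete, even for complete graphs with one source and one sink.*

*Proof.* An orientation certifies that a family is not exact. For hardness, we use the NP-complete betweenness problem [14]. Given ordered triples from a set $Y$, it asks for a linear order of $Y$ that places the middle element of each triple between the other two. So each triple forbids four increasing sequences $(p,q,r)$.

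Let $G$ be the complete graph on $Y\cup\{s,t\}$, with source $s$ and sink $t$. Let $\mathcal C$ consist of all triangles without the edge $st$, together with the cycle $s,p,q,r,t$ for each forbidden sequence.

Given a feasible order, put $s$ first and $t$ last. Orient all edges forward, except for the arc $(t,s)$. This orientation shows that $\mathcal C$ is not exact.

Conversely, take an orientation showing that $\mathcal C$ is not exact. The network $(G-st,\{s,t\})$ is reduced, and its meshes are triangles. By Theorem 7, the orientation of $G-st$ is acyclic and hence bipolar. After reversing all arcs if necessary, it is bipolar from $s$ to $t$, and the remaining arc is $(t,s)$. The arcs within $Y$ define a linear order. No forbidden sequence is increasing in this order, since its cycle would be directed. ∎

## 6 | CONCLUSIONS AND OPEN QUESTIONS

When every edge receives a direction, binary flow conservation can replace most dicycle inequalities. In reduced networks, exactly the meshes remain. For general networks, Theorem 10 determines when a cycle basis is enough and which one to use.

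These results concern integer points. An omitted inequality may still strengthen the linear relaxation, and we have not run computational experiments. It would be useful to compare the mesh formulation with the variants tested in [7].

Two structural questions remain. Can the meshes of a reduced network be listed in time polynomial in the size of the network and their number? And which classes of networks, beyond those of Theorem 10, have exact families of polynomial size?

## REFERENCES

[1] K.-H. Becker and B. Hiller, *ASTS orientations on undirected graphs: Structural analysis and enumeration*, ZIB-Report 18-31, Zuse Institute Berlin, 2018.

[2] K.-H. Becker and B. Hiller, *Efficient enumeration of acyclic graph orientations with sources or sinks revisited*, ZIB-Report 20-05, Zuse Institute Berlin, 2020.

[3] C. Binucci, W. Didimo, and M. Patrignani, *st-Orientations with few transitive edges*, arXiv:2208.11414, 2022.

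[4] J. P. Costalonga, *Non-separating cocircuits and graphicness in matroids*, arXiv:1211.5823, 2012.

[5] H. de Fraysseix, P. Ossona de Mendez, and P. Rosenstiehl, *Bipolar orientations revisited*, Discrete Appl. Math. **56** (1995), 157–179.

[6] M. Grötschel, M. Jünger, and G. Reinelt, *On the acyclic subgraph polytope*, Math. Program. **33** (1985), 28–42.

[7] O. Habeck and M. E. Pfetsch, *Combinatorial acyclicity models for potential-based flows*, Networks **79** (2022), 83–104.

[8] D. W. Hall, *A note on primitive skew curves*, Bull. Amer. Math. Soc. **49** (1943), 935–936.

[9] M. Juvan, J. Marinček, and B. Mohar, *Elimination of local bridges*, Math. Slovaca **47** (1997), 85–92.

[10] V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Math. Program. **154** (2015), 407–425.

[11] M. Lemos, *Non-separating cocircuits in binary matroids*, Linear Algebra Appl. **382** (2004), 171–178.

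[12] M. Lemos, *A characterization of graphic matroids using non-separating cocircuits*, Adv. Appl. Math. **42** (2009), 75–81.

[13] A. Lempel, S. Even, and I. Cederbaum, *An algorithm for planarity testing of graphs*, in Theory of Graphs (Rome, 1966), Gordon and Breach, New York, 1967, 215–232.

[14] J. Opatrny, *Total ordering problem*, SIAM J. Comput. **8** (1979), 111–114.

[15] M. E. Pfetsch, L. Rehlich, F. Steinke, and S. Ulbrich, *Global optimization of flexible district heating networks*, arXiv:2608.18046, 2026.

[16] G. Riccardi and N. Lindner, *Characterizations and complexity of minimum forward and integer cycle bases*, arXiv:2609.02317, 2026.

[17] C. Thomassen, *Whitney's 2-switching theorem, cycle spaces, and arc mappings of directed graphs*, J. Combin. Theory Ser. B **46** (1989), 257–291.

[18] W. T. Tutte, *How to draw a graph*, Proc. London Math. Soc. **13** (1963), 743–767.
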